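\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\grad}{\nabla}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\nint}[1]{\langle #1\rangle}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Almost Sure Success and Fractal Failure of the Gradient Method with an Armijo-Wolfe Line Search on Convex Functions with Symmetric Kinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient method with a line search can stall on nonsmooth convex functions, but experiments suggest that a small Armijo parameter $c_1$ helps. We prove that it does for the standard Armijo-Wolfe bracketing line search on the functions $f(u,v)=\sum_i a_i|u^{(i)}|+h(v)$, where $h$ is convex with a Lipschitz gradient. From almost every starting point, either the function values tend to $-\infty$ or the iterates converge to a point whose shortest subgradient is at most $\sqrt{c_1}$ times as long as its longest. This factor is sharp. If $h$ has bounded level sets and the Armijo parameters tend to zero and are not summable, the values converge to the minimum from almost every starting point.

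For the function $a|x^{(1)}|+\sum_{i\ge2}x^{(i)}$ with $a\ge\sqrt{n-1}$, Asl and Overton left open a range $-1/2<\tau<0$ of a parameter combining $a$ and $c_1$. We determine exactly which starting points fail. There are none for $\tau\le-1/3$. The failing values of $x^{(1)}$ form a nonempty countable set for $-1/3<\tau<\tau_\infty=-0.17509\ldots$, and a set of computable Hausdorff dimension $d\in(0,1)$ for $\tau_\infty<\tau<0$. With a uniformly distributed start and a limit of $B$ bisections per line search, the method breaks down with probability $2^{-(1-d)B+o(B)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The line search conditions of Armijo \cite{Arm66} and Wolfe \cite{Wol69} allow the gradient method to minimize a smooth convex function with no prior information about it. Without smoothness this guarantee is lost. Wolfe \cite{Wol75} showed that exact line searches can lead to a non-optimal limit, and Lewis and Overton \cite{LO13} gave a failing run for an inexact bracketing line search. Positive results are available for functions that still satisfy a descent lemma \cite{ACPT25}, but this excludes the absolute value.

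Asl and Overton \cite{AO20} studied the model function
\beq\label{fdef}
 f(x)=a|x^{(1)}|+\sum_{i=2}^n x^{(i)},\qquad a\ge\sqrt{n-1},\quad n\ge 2.
\eeq
Since $f$ is unbounded below, a run succeeds if $f(x_k)\to-\infty$ and fails if the iterates converge. Let $c_1$ be the Armijo parameter and put $\tau=c_1-(1-c_1)(n-1)/a^2$. They proved that every Armijo-Wolfe run fails when $\tau>0$. For the bracketing line search they proved almost sure failure when $\tau=0$ and almost sure success when $\tau\le-1/2$. The last condition forces $a^2<2(n-1)$, so for a sharper kink it cannot be met by any choice of $c_1$. In the remaining range their experiments showed successful and failing starting points mixed in a complicated way. They suggested that these failures might be due only to limited precision, and they closed by asking whether $c_1$ should be taken small on nonsmooth problems. Later work on \eqref{fdef} has treated other methods: BFGS \cite{XW17}, memoryless BFGS \cite{AO21,AO26} and coordinate-wise backtracking \cite{Tru20}. We know of no published analysis of the range $-1/2<\tau<0$.

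In this paper we settle that range, and we answer the question about $c_1$ for the larger class
\beq\label{gendef}
 f(x)=\sum_{i=1}^m a_i|u^{(i)}|+h(v),\qquad x=(u,v)\in\R^m\times\R^{n-m},
\eeq
where $a_i>0$ and $h$ is convex with a Lipschitz gradient. For the bracketing line search we prove the following.

\begin{enumerate}
\item For almost every starting point, either the values of \eqref{gendef} tend to $-\infty$ or the iterates converge to a point $\bar x$ with
\[
 \min_{g\in\partial f(\bar x)}\|g\|\le\sqrt{c_1}\max_{g\in\partial f(\bar x)}\|g\|
\]
(Theorem~\ref{thm:main}). In particular, the method succeeds on \eqref{fdef} almost surely for every $\tau<0$. If $h$ has bounded level sets, Armijo parameters that tend to zero and are not summable give convergence to the minimal value almost surely (Theorem~\ref{thm:dimin}).

\item On \eqref{fdef} with $\tau\le0$, the method fails exactly when $w=|x_0^{(1)}|/a$ is not an integer and each of $w,2w,4w,\ldots$ is at distance less than $(1+\tau)/2$ from the integers (Theorem~\ref{thm:criterion}). Such $w$ exist if and only if $\tau>-1/3$. They form a set of positive Hausdorff dimension if and only if
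\[
 \tau>\tau_\infty=-\frac13\cdot\frac35\cdot\frac{15}{17}\cdot\frac{255}{257}\cdots=-0.17509\ldots
\]
(Theorem~\ref{thm:thresholds}), and we compute the dimension (Theorem~\ref{thm:dim}). So failures with $\tau<0$ do occur in exact arithmetic, although with probability zero. We obtain corresponding results when halving is replaced by any contraction factor in $[1/2,1)$.

\item For $\tau<0$ and a uniformly distributed start, this dimension gives the exact exponential rate at which breakdowns on \eqref{fdef} disappear as more bisections are allowed (Theorem~\ref{thm:rate}). For \eqref{gendef} with linear $h$ and Wolfe parameter $c_2\ge(1+c_1)/2$, we give an exponential bound that does not depend on the number of kinks (Theorem~\ref{thm:manyrate}).
\end{enumerate}

The first result resembles theorems on the avoidance of saddle points, such as \cite{MB25}, but its cause is arithmetic. While the steps are multiples of $2^{-j}$, the variable $u$ stays on a translated lattice. If this lattice is well placed relative to the kinks, the line search cannot refine it until the iterate is nearly stationary. Lattice arguments are familiar from pattern search \cite{Tor97}, and binary expansions of the starting point appear in the analysis of BFGS on $|x|$ in \cite{LO13}.

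The second result identifies the line search with a tent map from which an interval has been removed. Such maps have been studied extensively. For slope two, the role of the Thue-Morse constant $(1+\tau_\infty)/2=0.41245\ldots$ is known \cite{AC83,GS01,GS15}, as are the relation between dimension and entropy \cite{Fur67,Tio15} and the asymptotics for small holes \cite{KL09}. Our tools for this part are period-doubling renormalization, a covering argument of Furstenberg \cite{Fur67} and the kneading identity of Milnor and Thurston \cite{MT88}. The new point there is the reduction of the optimization method to this setting. We include proofs of the dynamical facts in the form we need, for all slopes in $(1,2]$.

Section~\ref{sec:many} treats the class \eqref{gendef}, and Section~\ref{sec:one} gives the exact analysis of \eqref{fdef}. Section~\ref{sec:finite} concerns line searches with a limited number of bisections. Diminishing Armijo parameters are discussed in Section~\ref{sec:dimin}, and Section~\ref{sec:conclusion} has some final remarks.

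\section{Convergence Results for Any Number of Kinks}\label{sec:many}

Write $g_k=\grad f(x_k)$ and $x_{k+1}=x_k-t_kg_k$. Given $0<c_1<c_2<1$, the Armijo and Wolfe conditions on a step $t$ are
\begin{align*}
 A(t):&\quad f(x_k-tg_k)\le f(x_k)-c_1t\|g_k\|^2,\\
 W(t):&\quad \grad f(x_k-tg_k)\text{ exists and }\grad f(x_k-tg_k)^Tg_k\le c_2\|g_k\|^2 .
\end{align*}
The step $t_k$ is computed by Algorithm~\ref{alg1}. With $\gamma=1/2$ this is the line search of \cite{LO13,AO20}. Other values of $\gamma$ will be used only for the function \eqref{fdef}.

\begin{algorithm}
\caption{(Bracketing Line Search with Contraction Factor $\gamma$)}\label{alg1}
\begin{algorithmic}
\State $\alpha\leftarrow0$, \ $\beta\leftarrow+\infty$, \ $t\leftarrow1$
\While{$A(t)$ or $W(t)$ fails}
 \State \textbf{if} $A(t)$ fails \textbf{then} $\beta\leftarrow t$ \textbf{else} $\alpha\leftarrow t$
 \State \textbf{if} $\beta<+\infty$ \textbf{then} $t\leftarrow\alpha+\gamma(\beta-\alpha)$ \textbf{else} $t\leftarrow2\alpha$
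\EndWhile
\State return $t$
\end{algorithmic}
\end{algorithm}

For the function \eqref{gendef}, put $a^2=\sum_ia_i^2$ and $w_k^{(i)}=|u_k^{(i)}|/a_i$. Then
\beq\label{wrec}
 w_{k+1}^{(i)}=|w_k^{(i)}-t_k|\qquad\text{and}\qquad\|g_k\|^2=a^2+\|\grad h(v_k)\|^2 .
\eeq
Let $\nint{w}$ denote the distance from $w$ to the nearest integer, and define
\[
 \nu_j=\max_{1\le i\le m}\Big(1-2\nint{2^jw_0^{(i)}}\Big)\in[0,1],\qquad j=0,1,2,\ldots.
\]
We call $x_0$ \emph{typical} if $\liminf_j\nu_j=0$. Almost every $x_0$ is typical: for each $\ell$, almost surely there are infinitely many positions at which the binary expansions of all $m$ numbers $w_0^{(i)}$ show a one followed by $\ell$ zeros. The definition does not involve $h$, $v_0$, $c_1$ or $c_2$.

The following holds throughout this section.

\begin{assumption}\label{ass1}
The function $f$ is given by \eqref{gendef} with $1\le m\le n$ and $a_i>0$, where $h$ is convex and $\grad h$ is Lipschitz with constant $H$. The starting point is typical, and the steps are computed by Algorithm~\ref{alg1} with $\gamma=1/2$.
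\end{assumption}

At iteration $k$, let $\psi(t)=f(x_k-tg_k)-f(x_k)+c_1t\|g_k\|^2$. Since $|w-t|=w-t+2(t-w)^+$, we have
\beq\label{psi}
 \psi(t)=2\sum_{i=1}^ma_i^2\big(t-w_k^{(i)}\big)^++r(t)-(1-c_1)\|g_k\|^2t,
\eeq
where $r(t)=h(v_k-t\grad h(v_k))-h(v_k)+t\|\grad h(v_k)\|^2$. The function $r$ is convex, with $r(0)=0$ and $0\le r'(t)\le Ht\|g_k\|^2$. At points of differentiability,
\beq\label{AW}
 A(t)\iff\psi(t)\le0,\qquad W(t)\iff\psi'(t)\ge-(c_2-c_1)\|g_k\|^2 .
\eeq

All trial steps are dyadic rationals, and for a typical $x_0$ no $w_0^{(i)}$ is one. Hence $f$ is differentiable at every trial point. If $\beta$ becomes finite, then by convexity of $\psi$ the acceptable steps form, apart from finitely many kinks, an interval of positive length. Every bracket contains this interval, so the search terminates. If $\beta$ stays infinite, $f$ tends to $-\infty$ along the trial points. We say that \emph{the values diverge} if this happens or if $f(x_k)\to-\infty$.

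The next lemma describes the first iteration at which the steps leave a given lattice.

\begin{lemma}\label{lem:barrier}
Let $\delta=2^{-j}$ with $j\ge0$ and $H\delta\le(c_2-c_1)/2$. Suppose that $k$ is the first index with $t_k\notin\delta\Z$, and let
\[
 I=\Big\{i:\ w_k^{(i)}<\Big(1+\frac4{c_2-c_1}\Big)\delta\Big\}.
\]
Then
\beq\label{barrier}
 \sum_{i\notin I}a_i^2+\|\grad h(v_k)\|^2\le(c_1+H\delta+\nu_j)\|g_k\|^2 .
\eeq
\end{lemma}

\begin{proof}
Write $w_i=w_k^{(i)}$ and $G=\|g_k\|$. The first finite bracket in Algorithm~\ref{alg1} is $[0,1]$ or has the form $[2^l,2^{l+1}]$ with $l\ge0$, and later brackets arise by bisection. The trial step belongs to $\delta\Z$ as long as the bracket has length at least $2\delta$. So line search $k$ reaches a bracket $[\alpha,\alpha+\delta]$ with $\alpha\in\delta\Z$. Here $A(\alpha+\delta)$ fails, and either $\alpha=0$ or $W(\alpha)$ fails. By \eqref{AW},
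\beq\label{bracket}
 \psi(\alpha+\delta)>0\qquad\text{and}\qquad\alpha\psi'(\alpha)\le-\alpha(c_2-c_1)G^2 .
\eeq

The earlier steps lie in $\delta\Z$, so \eqref{wrec} gives $w_i\equiv\pm w_0^{(i)}$ modulo $\delta$. Thus $\dist(w_i,\delta\Z)\ge(1-\nu_j)\delta/2$, and
\[
 \alpha+\delta-w_i\le
 \begin{cases}\alpha+(1+\nu_j)\delta/2&\text{if }w_i<\alpha,\\ (1+\nu_j)\delta/2&\text{if }w_i>\alpha.\end{cases}
\]
Also, by convexity,
\[
 r(\alpha+\delta)\le\alpha r'(\alpha)+\delta r'(\alpha+\delta)\le\alpha r'(\alpha)+H\delta(\alpha+\delta)G^2 .
\]
Let $J=\{i:w_i<\alpha+\delta\}$ and $a_J^2=\sum_{i\in J}a_i^2\le G^2$. We insert these bounds in \eqref{psi} and use
\[
 \psi'(\alpha)=2\sum_{w_i<\alpha}a_i^2+r'(\alpha)-(1-c_1)G^2 .
\]
Together with \eqref{bracket} and the bound on $H\delta$, this gives
\begin{align*}
 0<\psi(\alpha+\delta)&\le\alpha\psi'(\alpha)+\delta\big[(1+\nu_j)a_J^2-(1-c_1)G^2\big]+H\delta(\alpha+\delta)G^2\\
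 &\le-\tfrac12\alpha(c_2-c_1)G^2-\delta(G^2-a_J^2)+\delta(c_1+H\delta+\nu_j)G^2 .
\end{align*}
The first two terms on the last line are nonpositive. Dropping the first proves \eqref{barrier} with $J$ in place of $I$. Dropping the second and using $c_1+H\delta+\nu_j\le2$ gives $\alpha<4\delta/(c_2-c_1)$, so $J\subseteq I$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass1}, either the values diverge or $x_k$ converges to a point $\bar x=(\bar u,\bar v)$ with
\beq\label{mainineq}
 \sum_{i:\,\bar u^{(i)}\ne0}a_i^2+\|\grad h(\bar v)\|^2\le c_1\big(a^2+\|\grad h(\bar v)\|^2\big).
\eeq
Equivalently, $\min_{g\in\partial f(\bar x)}\|g\|^2\le c_1\max_{g\in\partial f(\bar x)}\|g\|^2$.
\end{theorem}

\begin{proof}
Suppose that the values do not diverge. The Armijo condition gives $\sum_kt_k\|g_k\|^2<\infty$. Since $\|g_k\|\ge a$, both $\sum_kt_k$ and $\sum_kt_k\|g_k\|$ are finite. Hence $t_k\to0$ and $x_k$ has a limit $\bar x$.

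For each $j$ there is therefore a first index $k(j)$ with $t_{k(j)}\notin2^{-j}\Z$. Each step is a dyadic rational, so $k(j)\to\infty$. Apply Lemma~\ref{lem:barrier} along a sequence $j\to\infty$ with $\nu_j\to0$. An index $i$ with $\bar u^{(i)}\ne0$ eventually lies outside $I$, so \eqref{mainineq} follows from \eqref{barrier} in the limit.
\end{proof}

When $h(v)=b^Tv$ with $b\ne0$, we define
\beq\label{taudef}
 \tau=c_1-\frac{(1-c_1)\|b\|^2}{a^2},\qquad\text{so that}\qquad(1-c_1)\|g_k\|^2=(1-\tau)a^2 .
\eeq
For \eqref{fdef} this is the parameter of \cite{AO20}.

\begin{corollary}\label{cor:linear}
Let $h(v)=b^Tv$ with $b\ne0$. If $\tau<0$ the values diverge. If $\tau>0$ the iterates converge.
\end{corollary}

\begin{proof}
Inequality \eqref{mainineq} implies $\tau\ge0$, which proves the first statement. The second is the argument of \cite[Section~2]{AO20}. If $\tau>0$, then $\psi(t)/t\to(1+\tau)a^2>0$ as $t\to\infty$, so each search terminates. With $S_N=\sum_{k<N}t_k$,
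\[
 c_1(a^2+\|b\|^2)S_N\le f(x_0)-f(x_N)\le\sum_ia_i|u_0^{(i)}|+\|b\|^2S_N .
\]
Hence $\tau a^2S_N$ is bounded.
\end{proof}

Taking $\tau>0$ arbitrarily small shows that the factor $c_1$ in \eqref{mainineq} cannot be reduced, for any $m$. For functions that are bounded below, the theorem bounds the final error.

\begin{corollary}\label{cor:error}
Suppose that $f$ is bounded below and $c_1<\min_ia_i^2/a^2$. Then $\bar u=0$; in particular, a weighted $\ell_1$ norm (the case $m=n$) is minimized exactly. If $h$ is strongly convex with modulus $\mu$, then
\[
 f(\bar x)-\min f\le\frac{c_1a^2}{2\mu(1-c_1)} .
\]
\end{corollary}

\begin{proof}
Rewrite \eqref{mainineq} as $\sum_{\bar u^{(i)}\ne0}a_i^2+(1-c_1)\|\grad h(\bar v)\|^2\le c_1a^2$. The sum must be empty. Now use $h(\bar v)-\min h\le\|\grad h(\bar v)\|^2/(2\mu)$.
\end{proof}

\section{Additional Results for a Single Kink}\label{sec:one}

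We now return to \eqref{fdef} and consider every starting point, typical or not. We also allow other contraction factors, for which the steps need not lie on a lattice.

\begin{assumption}\label{ass2}
The function $f$ is given by \eqref{fdef}, $\tau\le0$, and $x_0^{(1)}\ne0$. The steps are computed by Algorithm~\ref{alg1} with $1/2\le\gamma<1$.
\end{assumption}

Put $w_k=|x_k^{(1)}|/a$ and $\theta=(1+\tau)/2$. Since $a\ge\sqrt{n-1}$, we have $0<\theta\le1/2$. By \eqref{psi} and \eqref{taudef}, $\psi(t)=a^2[2(t-w_k)^+-(1-\tau)t]$. So, as observed in \cite{AO20},
\[
 A(t)\iff\theta t\le w_k,\qquad W(t)\iff t>w_k .
\]
If $w_k\ge1$, then $t_k$ is the least power of two exceeding $w_k$; it satisfies $A$ because it is at most $2w_k$. If $w_k<1$, then $t_k$ is the largest of $1,\gamma,\gamma^2,\ldots$ that satisfies $A$. This step also satisfies $W$, because either it equals one or $w_k<\theta t_k/\gamma\le t_k$. In all cases $w_{k+1}=t_k-w_k$.

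The dynamics become simple if we count trial steplengths instead of iterations. Define
\beq\label{zdef}
 z_0=\nint{w_0},\qquad z_{j+1}=\nint{z_j/\gamma}.
\eeq
This sequence does not depend on the Armijo parameter. For $\gamma=1/2$ it is $z_j=\nint{2^jw_0}$.

\begin{theorem}\label{thm:criterion}
If $w_0$ is an integer, then $f(x_k)\to-\infty$. Otherwise:

(1) for each integer $B\ge0$, some step is smaller than $\gamma^B$ if and only if $z_j<\theta$ for $0\le j\le B$;

(2) if $z_j<\theta$ for all $j$, then $x_k$ converges to a point with $\bar x^{(1)}=0$, and in every other case $f(x_k)\to-\infty$.
\end{theorem}

\begin{proof}
If the steps are bounded away from zero, the Armijo condition gives $f(x_k)\to-\infty$. This covers integer $w_0$, since every $w_k$ is then a positive integer. So let $w_0$ not be an integer. If $2^{l-1}<w_k<2^l$ with $l\ge1$, then $w_{k+1}=2^l-w_k<2^{l-1}$. Hence after finitely many integer steps we have $w_k<1$ and $\nint{w_k}=z_0$.

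Next, suppose that at some iteration
\beq\label{trap}
 \theta t\le w_k\le(1-\theta)t\qquad\text{for some }t\in\{1,\gamma,\gamma^2,\ldots\}.
\eeq
Then $t_k\ge t$, so $\theta t_k\le w_k\le(1-\theta)t_k$. The same bounds hold for $w_{k+1}=t_k-w_k$. By induction, all later steps are at least $t$.

Say that an iterate is at \emph{level} $j$ if $w_k=\gamma^jy$ with $0<y<1$ and $\nint y=z_j$, and $A(\gamma^i)$ fails for $0\le i<j$. We have shown that level $0$ is reached. Consider an iterate at level $j$. If $z_j\ge\theta$, then \eqref{trap} holds with $t=\gamma^j$.

If $z_j<\theta$, there are two cases. Either $y=z_j$, or $y=1-z_j>\theta$ and the step $\gamma^j$ is accepted. So after at most one step, of length $\gamma^j$, we have an iterate with $w=\gamma^jz_j$. At this iterate $A(\gamma^i)$ fails for all $i\le j$. Since $0<z_j/\gamma<1$, it is at level $j+1$.

This proves (1), and it shows that the steps are bounded away from zero if some $z_j\ge\theta$. If all $z_j<\theta$, each steplength $\gamma^j$ is used at most once. Then $\sum_kt_k<\infty$, so $x_k$ converges, and $w_k<t_k\to0$.
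\end{proof}

Let $F$ be the set of values $w_0>0$ from which the method fails. For the rest of this section we take $\tau<0$. In the variable $\xi=1-2z$, the recurrence \eqref{zdef} is iteration of the inverted tent map
\[
 T_\gamma(\xi)=\frac{|\xi-(1-\gamma)|}{\gamma},
\]
and the condition $z<\theta$ becomes $\xi>|\tau|$. For any $\gamma\in(0,1)$ and $e>0$ define
\[
 K(\gamma,e)=\{\xi:\ e<T_\gamma^j(\xi)\le1\text{ for all }j\ge0\}.
\]
By Theorem~\ref{thm:criterion}, $w\in F$ if and only if $1-2\nint w\in K(\gamma,|\tau|)\setminus\{1\}$. So $F$ is a countable union of affine copies of this set. Define also
\[
 Q(\gamma)=\prod_{i=0}^\infty\frac{1-\gamma^{2^i}}{1+\gamma^{2^i}}=(1-\gamma)\prod_{i=0}^\infty\big(1-\gamma^{2^i}\big).
\]
The last product is at least $1-\gamma/(1-\gamma)$, so $Q(\gamma)\ge1-2\gamma$. We write $\dim$ for Hausdorff dimension.

\begin{theorem}\label{thm:thresholds}
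Let $\tau<0$, $\tau_0=-(1-\gamma)/(1+\gamma)$ and $\tau_\infty=-Q(\gamma)$. Then

(1) $F$ is empty if and only if $\tau\le\tau_0$;

(2) $F$ is countable if $\tau<\tau_\infty$;

(3) $\dim F>0$ if and only if $\tau>\tau_\infty$.
\end{theorem}

\begin{proof}
We study $K=K(\gamma,e)$ for arbitrary $\gamma\in(0,1)$ and $e>0$. The map $T=T_\gamma$ has the fixed points $1$ and $\xi_*=(1-\gamma)/(1+\gamma)$. For $\xi\ge1-\gamma$ we have $1-T\xi=(1-\xi)/\gamma$. So an orbit that exceeds $1$ is unbounded, and an orbit starting below $1$ eventually falls below $1-\gamma$. Moreover, $T$ maps $(\xi_*,1-\gamma)$ into $(0,\xi_*)$. Hence
\beq\label{visit}
 \text{the orbit of every point of }K\setminus\{1\}\text{ meets }(e,\xi_*].
\eeq
Conversely, $\xi_*\in K$ if $e<\xi_*$. This proves (1).

For $\zeta\le1$, direct calculation gives
\beq\label{renorm}
 T_\gamma(\xi_*\zeta)\ge\xi_*\qquad\text{and}\qquad T_\gamma^2(\xi_*\zeta)=\xi_*T_{\gamma^2}(\zeta).
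\eeq
Let $e'=e/\xi_*$ and $K'=K(\gamma^2,e')$. By \eqref{renorm}, the orbit of a point of $\xi_*K'$ is bounded and stays above $e$. Therefore $\xi_*K'\subseteq K$.

If $e\ge Q(\gamma)$ there is a converse. In that case $e'\ge Q(\gamma^2)\ge1-2\gamma^2$, so $T_{\gamma^2}$ maps $(e',1]$ into $[0,1]$. Then \eqref{renorm} gives $K\cap(e,\xi_*]\subseteq\xi_*K'$. By \eqref{visit}, $K\setminus\{1\}$ is covered by countably many affine copies of $K'$.

Repeating this construction $l$ times leads to $K_l=K(\gamma_l,e_l)$, where
\[
 \gamma_l=\gamma^{2^l}\to0,\qquad e_l=\frac{eQ(\gamma_l)}{Q(\gamma)}\to\frac e{Q(\gamma)} .
\]
If $e\ge Q(\gamma)$, the converse applies at every stage. For each $N$, the set $K_l$ is covered by $2^N$ intervals of length $\gamma_l^N$. So $\dim K\le\log2/\log(1/\gamma_l)$ for all $l$, and $\dim K=0$. If $e>Q(\gamma)$, then eventually $e_l>1$ and $K_l$ is empty, so $K$ is countable.

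If $e<Q(\gamma)$, choose $l$ with $e_l<1-2\gamma_l$. The two inverse branches $\xi\mapsto1-\gamma_l\pm\gamma_l\xi$ map $(0,1)$ onto disjoint subintervals of $[1-2\gamma_l,1]$. The self-similar set they generate lies in $K_l$ and has dimension $\log2/\log(1/\gamma_l)>0$. Since $K$ contains an affine copy of $K_l$, we get $\dim K>0$.
\end{proof}

For $\gamma=1/2$ we have $\tau_0=-1/3$ and $\tau_\infty=-0.17509\ldots$. The simplest failing start is $x_0^{(1)}=a/3$. Since $\tau>-(n-1)/a^2$ for every $c_1$, no Armijo parameter removes all failures when $a^2\ge3(n-1)$, and none reduces their dimension to zero when $a^2\ge6(n-1)$.

We next compute the dimension. Let $\gamma\in[1/2,1)$ again, so that $T=T_\gamma$ maps $[0,1]$ into itself. Put $e=|\tau|\in(0,1)$, $K=K(\gamma,e)$ and
\[
 V_N=\{\xi\in[0,1]:\ T^j\xi>e\text{ for }0\le j\le N\}.
\]
On $V_N$ the numbers $T^j\xi-(1-\gamma)$, $0\le j<N$, exceed $\gamma e$ in absolute value. We call their signs the \emph{pattern} of $\xi$. The points of $V_N$ with a given pattern form an interval, on which $T^N$ is affine with slope $\pm\gamma^{-N}$. This interval has length at most $\gamma^N$. Two points whose patterns first differ at index $j$ are more than $2e\gamma^{j+1}\ge2e\gamma^N$ apart. So these intervals are the components of $V_N$. Let $n_N$ be their number, and let $|V_N|$ be their total length.

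\begin{lemma}\label{lem:count}
The limit $\Lambda=\lim_Nn_N^{1/N}$ exists and satisfies $1\le\Lambda<1/\gamma$. Furthermore,
\[
 \lim_N|V_N|^{1/N}=\gamma\Lambda\qquad\text{and}\qquad\dim K=\frac{\log\Lambda}{\log(1/\gamma)} .
\]
\end{lemma}

\begin{proof}
We have $1\in V_N$ and $T^N(V_{N+M})\subseteq V_M$. So $1\le n_{N+M}\le n_Nn_M$, the limit exists, and $n_N\ge\Lambda^N$ for all $N$.

In passing to $V_{N+1}$, each component of $V_N$ loses the part where $|T^N\xi-(1-\gamma)|\le\gamma e$. At most two pieces remain, and if two remain the lost part has length $2e\gamma^{N+1}$. Thus
\beq\label{loss}
 2e\gamma^{N+1}(n_{N+1}-n_N)^+\le|V_N|-|V_{N+1}| .
\eeq
Summation by parts now gives, for every $M$,
\[
 n_M\gamma^M+(1-\gamma)\sum_{N=1}^{M-1}n_N\gamma^N\le\gamma+\frac1{2e}.
\]
Hence $\sum_N(\gamma\Lambda)^N<\infty$, that is, $\gamma\Lambda<1$.

Clearly $|V_N|\le n_N\gamma^N$. If $\Lambda=1$, a matching lower bound holds because $V_N$ contains $(1-c\gamma^N,1]$ with $c=1-\max(e,1-\gamma)$. If $\Lambda>1$, fix $\epsilon>0$ and let $M=\lceil(1+\epsilon)N\rceil$. For large $N$ we have $n_N\le n_M/2$, so \eqref{loss} gives
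\[
 |V_N|\ge2e\gamma^M(n_M-n_N)\ge e(\gamma\Lambda)^M .
\]
As $\epsilon$ is arbitrary, $|V_N|^{1/N}\to\gamma\Lambda$.

Let $d=\log\Lambda/\log(1/\gamma)$. Covering $K$ by the components of $V_N$ gives $\dim K\le d$. Suppose that $\dim K<d$. The compact set $\bigcap_N\overline{V_N}$ differs from $K$ only by points with an iterate equal to $e$, and there are countably many of these. It can therefore be covered by finitely many open intervals $U_i$ with $\sum_i|U_i|^d$ as small as we wish. By compactness, these intervals cover $V_N$ for all large $N$.

Define $N_i$ by $2e\gamma^{N_i+1}<|U_i|\le2e\gamma^{N_i}$. We may assume that $N_i\ge1$ and $\sum_i\Lambda^{-N_i}=\sum_i\gamma^{dN_i}<1$. Each $U_i$ meets at most one component of $V_{N_i}$, so it determines the first $N_i$ signs of a pattern. Hence $n_N\le\sum_in_{N-N_i}$ for all large $N$. Choose $\Lambda'<\Lambda$ with $\sum_i(\Lambda')^{-N_i}\le1$. Induction gives $n_N=O((\Lambda')^N)$, a contradiction.
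\end{proof}

The number $\Lambda$ can be read from a single orbit. Define
\[
 \rho_0=|\tau|,\qquad\rho_{j+1}=\max\{|\tau|,T\rho_j\}.
\]
Let $\sigma_j=-1$ if $\rho_j<1-\gamma$ and $\sigma_j=1$ otherwise. Put $\kappa_0=1$, $\kappa_{j+1}=\sigma_j\kappa_j$, and
\beq\label{DE}
 D(s)=\sum_{j=0}^\infty\kappa_js^j,\qquad E(s)=\sum_{j=0}^\infty\kappa_j(1-\rho_j)s^j .
\eeq
Let $s_0$ be the smallest zero of $D$ in $(0,1)$, with $s_0=1$ if there is none.

\begin{lemma}\label{lem:knead}
We have $\Lambda=1/s_0$ and, as power series,
\beq\label{genfun}
 \sum_{N=0}^\infty|V_N|\Big(\frac s\gamma\Big)^N=\frac{E(s)}{(1-s)D(s)} .
\eeq
\end{lemma}

\begin{proof}
We work with step functions that vanish outside $(e,1]$, and identify two of them if they differ at finitely many points. For $\xi\in(e,1]$ let $(L\phi)(\xi)=\sum_{T\zeta=\xi}\phi(\zeta)$. Let $\chi_j$ be the indicator function of $(\rho_j,1]$. Then $L^N\chi_0(\xi)$ counts the components of $V_N$ whose image under $T^N$ contains $\xi$.

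If $\sigma_j=1$, then $L\chi_j=\chi_{j+1}$. If $\sigma_j=-1$, the increasing branch of $T$ contributes $\chi_0$ and the decreasing branch contributes $\chi_0-\chi_{j+1}$. In both cases
\[
 L\chi_j=\sigma_j\chi_{j+1}+(1-\sigma_j)\chi_0 .
\]
We also have
\beq\label{tele}
 \sum_j\kappa_j(1-\sigma_j)s^{j+1}=1-(1-s)D(s).
\eeq
So the formal series $\Phi=\sum_j\kappa_js^j\chi_j$ satisfies $\Phi-sL\Phi=(1-s)D(s)\chi_0$. Equivalently,
\beq\label{Phi}
 \Phi=(1-s)D(s)\sum_Ns^NL^N\chi_0 .
\eeq
Since $\int L^N\chi_0=\gamma^{-N}|V_N|$, integrating \eqref{Phi} gives \eqref{genfun}.

Let $p_N$ be the left limit of $L^N\chi_0$ at $1-\gamma$. Every component of $V_N$ that splits in two is counted by $p_N$, so $n_{N+1}-n_N\le p_N\le n_N$. The left limit of $\chi_j$ at $1-\gamma$ is $(1-\sigma_j)/2$. Taking left limits in \eqref{Phi} and using \eqref{tele}, we obtain
\[
 \frac1{(1-s)D(s)}=1+2s\sum_Np_Ns^N .
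\]
The series on the right converges for $|s|<1/\Lambda$, so $D$ has no zero there. This finishes the proof if $\Lambda=1$. If $\Lambda>1$, the bound $n_N\le1+\sum_{j<N}p_j$ shows that the radius of convergence is exactly $1/\Lambda$. The coefficients are nonnegative, so $1/\Lambda$ is a singular point by Pringsheim's theorem. As $D$ is analytic in the unit disk, $D(1/\Lambda)=0$.
\end{proof}

\begin{theorem}\label{thm:dim}
Under Assumption~\ref{ass2} with $\tau<0$, the failure set has dimension
\[
 d=\dim F=\frac{\log s_0}{\log\gamma}<1 .
\]
In particular, $f(x_k)\to-\infty$ from almost every starting point, for every $\gamma\in[1/2,1)$. For $\gamma=1/2$ we have $1-d\sim|\tau|/\ln2$ as $\tau\uparrow0$.
\end{theorem}

\begin{proof}
The formula and the strict inequality follow from Lemmas~\ref{lem:count} and~\ref{lem:knead}. Now let $\gamma=1/2$, $e\to0$ and $J=\lfloor\log_2(1/e)\rfloor-1$. For $1\le j\le J$ we have $\rho_j=T\rho_{j-1}=1-2^je$ and $\kappa_j=-1$. So $D(s)$ tends to $(1-2s)/(1-s)$ locally uniformly in the unit disk. The only zero of this limit is $1/2$, and its derivative there is $-4$. Hence $s_0\to1/2$ and $D(1/2)=(4+o(1))(s_0-1/2)$.

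Let $\epsilon_j=\rho_j-T\rho_{j-1}\in[0,e]$, which vanishes for $j\le J$. Iterating the identity $\rho_j=\frac12+\frac12\sigma_j(\rho_{j+1}-\epsilon_{j+1})$ gives
\[
 e=\tfrac12D(1/2)-\sum_{j>J}\kappa_j2^{-j}\epsilon_j .
\]
Thus $D(1/2)\sim2e$ and $2s_0-1\sim e$. Finally, $1-d=\log_2(2s_0)$.
\end{proof}

\section{Failure Rates When Bisections Are Limited}\label{sec:finite}

An implementation must bound the number of contractions in one line search. The experiments in \cite{AO20} allowed $30$ bisections and recorded a failure when these did not suffice. We model this in exact arithmetic. Let $P_B$ be the probability that some line search needs more than $B$ contractions.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass2} with $\tau<0$, let $x_0^{(1)}$ be uniformly distributed on $(-a,a)$. Then
\[
 \sum_{B=0}^\infty P_B\Big(\frac s\gamma\Big)^B=\frac{E(s)}{(1-s)D(s)}\qquad\text{and}\qquad P_B=\gamma^{(1-d)B+o(B)},
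\]
where $d=\dim F$ and $D$, $E$ are given by \eqref{DE}.
\end{theorem}

\begin{proof}
The variable $1-2z_0$ is uniform on $[0,1]$, so $P_B=|V_B|$ by Theorem~\ref{thm:criterion}(1). Now apply Lemmas~\ref{lem:count} and~\ref{lem:knead}.
\end{proof}

For example, take $\gamma=1/2$ and $\tau=-0.1$, one of the values tested in \cite{AO20}. The orbit $\rho_j$ is $0.1,\,0.8,\,0.6,\,0.2,\,0.6,\,0.2,\ldots$. This gives $D(s)=(1-s-2s^3)/(1+s^2)$ and
\[
 \sum_BP_B(2s)^B=\frac{0.9-0.2s+0.5s^2-s^3}{(1-s)(1-s-2s^3)} .
\]
So $s_0\approx0.5898$ and $d\approx0.762$. For the limits $B=15$, $30$ and $50$ used in \cite{AO20}, $P_B$ is about $8\times10^{-2}$, $7\times10^{-3}$ and $3\times10^{-4}$ respectively. For $\tau$ near zero, Theorem~\ref{thm:dim} shows that the asymptotic reduction per additional bisection is only a factor of about $1-|\tau|$. This accounts for both trends reported in \cite{AO20}: failures become rarer when $B$ grows and more frequent when $\tau\uparrow0$.

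With many kinks, the proof of Theorem~\ref{thm:main} waits for a coincidence among the digits of $m$ numbers, and this may take a number of digits exponential in $m$. For linear $h$ and a Wolfe parameter that is not too small, a coincidence on average is enough.

\begin{theorem}\label{thm:manyrate}
Let $f$ be given by \eqref{gendef} with $h(v)=b^Tv$. Suppose that $-1<\tau<0$, $\gamma=1/2$ and $c_2\ge(1+c_1)/2$. Let the $u_0^{(i)}$ be independent and uniform on $(-a_i,a_i)$. Put $\omega_i=a_i^2/a^2$ and $\ell=\lceil\log_2(8/|\tau|)\rceil$. Then for all $B\ge0$,
\[
 P_B\le\Big(1-\frac{|\tau|}2\Big)^{B/\ell}\qquad\text{and}\qquad P_B\le2\exp\Big(-\frac{\tau^2}{2\sum_i\omega_i^2}\Big).
\]
\end{theorem}

\begin{proof}
We may assume that $x_0$ is typical. If all $w_k^{(i)}<1$, then $\psi'(1)=(1+\tau)a^2>0$, so $t_k\le1$ and all $w_{k+1}^{(i)}<1$. Hence no doubling occurs, and a search needs more than $B$ bisections exactly when $t_k\notin2^{-B}\Z$. Define
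\[
 Z_j=\sum_i\omega_i\Big(2\,\dist\big(2^jw_0^{(i)},2\Z\big)-1\Big).
\]
We claim that if $|Z_j|\le|\tau|$, then every step is a multiple of $\delta=2^{-j}$.

Otherwise let $k$ be the first exception. As in Lemma~\ref{lem:barrier}, the search reaches a bracket $[\alpha,\alpha+\delta]$ satisfying \eqref{bracket}, with $\alpha=q\delta$ for an integer $q\ge0$. Write $w_i=w_k^{(i)}$, $G=\|g_k\|$ and $y_i=\dist(w_i/\delta-q,2\Z)$. A change of sign or an even shift preserves the distance to $2\Z$, while an odd shift replaces a distance $y$ by $1-y$. By \eqref{wrec}, all coordinates undergo shifts of the same parity. So $\sum_i\omega_i(2y_i-1)=\pm Z_j$, and by \eqref{taudef},
\[
 2\sum_ia_i^2(1-y_i)\le(1+|\tau|)a^2=(1-c_1)G^2 .
\]
If $w_i>\alpha$, then $(q+1-w_i/\delta)^+\le1-y_i$. If $w_i<\alpha$, then $q\ge1$ and $q+1-w_i/\delta\le2q$. Therefore \eqref{psi} gives
\[
 \frac{\psi(\alpha+\delta)}\delta\le q\Big(4\sum_{w_i<\alpha}a_i^2-(1-c_1)G^2\Big).
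\]
If $q\ge1$, the failure of $W(\alpha)$ means that $2\sum_{w_i<\alpha}a_i^2<(1-c_2)G^2\le(1-c_1)G^2/2$. So $\psi(\alpha+\delta)\le0$ for every $q$. This contradicts \eqref{bracket} and proves the claim.

Each $Z_j$ is a sum of independent variables, uniform on $[-\omega_i,\omega_i]$. Hoeffding's inequality for $Z_0$ gives the second bound. The density of $Z_j$ is even, log-concave and supported in $[-1,1]$, so $|Z_j|\le|\tau|/2$ has probability at least $|\tau|/2$.

Let $X_i$ be the fractional part of $u_0^{(i)}/(2a_i)$. It is uniform on $[0,1)$, and $Z_j=\sum_i\omega_i(4\nint{2^jX_i}-1)$. Replace the fractional part of each $2^jX_i$ by the midpoint of the dyadic interval of length $2^{-\ell}$ containing it. The resulting variable $\tilde Z_j$ depends only on the binary digits $j+1,\ldots,j+\ell$ of the $X_i$, and
\[
 |\tilde Z_j-Z_j|\le2^{1-\ell}\le|\tau|/4 .
\]
The events $|\tilde Z_j|\le3|\tau|/4$, for $j=0,\ell,2\ell,\ldots$, are independent. Each has probability at least $|\tau|/2$, and each implies $|Z_j|\le|\tau|$. At least $B/\ell$ of them have $j\le B$, which gives the first bound.
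\end{proof}

With $m$ equal weights the second bound is $2\exp(-m\tau^2/2)$. Under the hypotheses of the theorem, and for fixed $\tau$, breakdown thus becomes exponentially unlikely as the number of kinks grows.

\section{Relationship with Diminishing Steplength Rules}\label{sec:dimin}

The subgradient method avoids the need for prior information by using steplengths that tend to zero and are not summable \cite{Sho85}. A fixed Armijo parameter has a drawback similar to that of a fixed steplength: by Corollary~\ref{cor:linear}, the value that is small enough depends on $f$. For the class \eqref{gendef} the same remedy works when it is applied to the Armijo parameter, and the method remains a descent method.

\begin{theorem}\label{thm:dimin}
Let Assumption~\ref{ass1} hold, but let iteration $k$ use an Armijo parameter $c_{1,k}\in(0,c_2)$, where $c_{1,k}\to0$ and $\sum_kc_{1,k}=\infty$. Then either the values diverge, or $u_k\to0$ and $\grad h(v_k)\to0$ along a common subsequence. In particular,

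(1) if $h$ has bounded level sets, then $f(x_k)\to\min f$;

(2) if $h$ is linear and nonconstant, the values diverge.
\end{theorem}

\begin{proof}
If the values do not diverge, then $\sum_kc_{1,k}t_k<\infty$, so $\liminf_kt_k=0$. The indices $k(j)$ in the proof of Theorem~\ref{thm:main} therefore exist and tend to infinity. Lemma~\ref{lem:barrier} uses the Armijo parameter only at iteration $k=k(j)$, so it still applies. Along a sequence $j\to\infty$ with $\nu_j\to0$ it gives
\[
 \sum_{i\notin I}a_i^2+\|\grad h(v_k)\|^2\le o(1)\big(a^2+\|\grad h(v_k)\|^2\big).
\]
So $\grad h(v_k)\to0$ along this subsequence. Eventually $I=\{1,\ldots,m\}$, which gives $u_k\to0$. In case (1) the subsequence has a cluster point, this point minimizes $f$, and the whole sequence $f(x_k)$ is decreasing. In case (2), $\grad h(v_k)\to0$ is impossible.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

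For the functions studied here, the advice to use a small Armijo parameter is justified in a precise sense. From almost every starting point, the bracketing line search can stall only where the shortest subgradient is at most $\sqrt{c_1}$ times as long as the longest. On the function \eqref{fdef}, the threshold $\tau=0$ of Asl and Overton separates almost sure success from failure. The failures they observed below it reflect an exceptional set that is present in exact arithmetic, and the dimension of this set determines how quickly extra bisections remove them.

Our proofs use the structure of \eqref{gendef} in an essential way. The kinks are mutually orthogonal, each has equal and opposite slopes, and $h$ does not depend on $u$. Because of this symmetry, two equal steps across a kink return the corresponding coordinate to its previous value. We make no claim for kinks with unequal slopes, which occur when an $\ell_1$ penalty is added to a general smooth function of the same variables, or for Nesterov's function tested in \cite{AO20}. Within the class \eqref{gendef}, we do not know the exact dimension of the failure set when $m\ge2$, or whether Theorem~\ref{thm:main} holds for contraction factors other than $1/2$.

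\end{document}
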